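# A SHORT PROOF OF THE JIBETEAN–LAURENT THEOREM ON UNCONSTRAINED POLYNOMIAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jibetean and Laurent bound from above the infimum of a real polynomial $p$ of degree $2m$ in $n$ variables. They minimize $p$ over the real critical points of $p+\lambda\sum_i x_i^{2m+2}$, where $\lambda>0$, using a hierarchy of semidefinite programs. We give a short, self-contained proof of their main results. It rests on a triangular basis of the polynomial ring and on Parseval's identity, and it uses no Gröbner basis, Nullstellensatz or theorem on the moment problem. It also shows that their rank condition certifies exactness at every order $k\ge 2m$. We correct one side assertion: the classical moment relaxation is exact at order $2nm+1$, but not always at order $2nm$.

## 1. INTRODUCTION

Let $p\in\mathbb R[x_1,\dots,x_n]$ have degree $2m\ge2$. We are interested in the quantity

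$$p^*:=\inf_{x\in\mathbb R^n}p(x),\tag{1}$$

which may be unattained or equal to $-\infty$. The relaxations of Lasserre [9] and Parrilo [14] bound it from below. Jibetean and Laurent [8] bound it from above, by means of the perturbation of Hanzon and Jibetean [5]:

$$p_\lambda:=p+\lambda\sum_{i=1}^n x_i^{2m+2}\qquad(\lambda>0).\tag{2}$$

Let $I_\lambda$ be the ideal generated by the polynomials $h_{\lambda,i}:=\partial p_\lambda/\partial x_i$, and let $V_\lambda\subseteq\mathbb C^n$ be their common zero set. Put

$$p_\lambda^*:=\min_{x\in\mathbb R^n}p_\lambda(x),\qquad \mu_\lambda^*:=\min_{x\in V_\lambda\cap\mathbb R^n}p(x).$$

### 1.1. Known approaches to the bound $\mu_\lambda^*$

Two hierarchies are available. Write $S_k:=\{\alpha\in\mathbb Z_+^n : |\alpha|\le k\}$, $M_k(y):=(y_{\alpha+\beta})_{\alpha,\beta\in S_k}$ and $(hy)_\alpha:=\sum_\gamma h_\gamma y_{\alpha+\gamma}$, and identify a polynomial with its vector of coefficients. The *classical* relaxation of order $k\ge m+1$, in the variable $y\in\mathbb R^{S_{2k}}$, is

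$$\mu^*_{L,k,\lambda}:=\inf p^Ty\ \text{ s.t. }\ y_0=1,\ M_k(y)\succeq0,\ M_{k-m-1}(h_{\lambda,i}y)=0\ \ (i=1,\dots,n).\tag{3}$$

Next set $\mathcal B:=\{0,\dots,2m\}^n$ and $\mathcal B_k:=\mathcal B\cap S_k$. Modulo $I_\lambda$, a polynomial $f$ is congruent to exactly one combination $\pi f$ of the monomials $x^\beta$ ($\beta\in\mathcal B$). This is its *residue*, and $\deg\pi f\le\deg f$ (see Section 2.1). For $y\in\mathbb R^{\mathcal B_{2k}}$, let $M_{\mathcal B_k}(y):=\big(y^T\pi(x^{\alpha+\beta})\big)_{\alpha,\beta\in\mathcal B_k}$. The *combinatorial* relaxation of order $k\ge m$ is

$$\mu^*_{k,\lambda}:=\inf p^Ty\ \text{ s.t. }\ y_0=1,\ M_{\mathcal B_k}(y)\succeq0.\tag{4}$$

The analysis of these programs in [8] draws on three theories:

- Gröbner bases and the division algorithm;
- the theorem of Curto and Fialkow [3] on flat moment matrices, for the stopping criterion (see also [6]);
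- Laurent's semidefinite representation of finite varieties [11], for finite convergence.

Several further lemmas move sequences and matrices between (3) and (4).

These ingredients have since been revisited one at a time. Shorter proofs of the Curto–Fialkow theorem, or of its two halves, were given by Laurent [10], Schweighofer [16], and Laurent and Mourrain [12]. López Quijorna [13] derives it from a truncated Gelfand–Naimark–Segal (GNS) construction. Abril Bucero and Mourrain [1] reduce moment relaxations with border bases. Hua and Qu [7] bound the order of convergence on finite varieties using Hilbert series and square roots in Artinian rings.

### 1.2. Our approach

The following statement gathers the main results of [8]: the convergence claims of its Sections 1.2 and 3.1, Theorems 17 and 18, and Corollary 19.

**THEOREM 1.** *Let $p$ have degree $2m\ge2$ and let $\lambda>0$.*

(i) *The set $V_\lambda$ has at most $(2m+1)^n$ points, at least one of them real. We have $p^*\le\mu_\lambda^*\le p_\lambda^*$, and both bounds tend to $p^*$ as $\lambda\downarrow0$.*

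(ii) *For $k\ge m$, $\ \mu^*_{k,\lambda}\le\mu^*_{L,k+1,\lambda}\le\mu^*_{k+1,\lambda}\le\mu^*_\lambda$.*

(iii) *Suppose that an optimum solution $y$ of (4) satisfies*

$$\operatorname{rank}M_{\mathcal B_s}(y)=\operatorname{rank}M_{\mathcal B_{s-1}}(y)\quad\text{for some } m\le s\le k.\tag{5}$$

*Then an eigenvalue computation yields a point $v\in\mathbb R^n$ with $p^*\le p(v)\le\mu^*_{k,\lambda}\le\mu^*_\lambda$. If also $k\ge2m$, then $v\in V_\lambda$ and $p(v)=\mu^*_{k,\lambda}=\mu^*_\lambda$.*

(iv) *For $k\ge2nm$, the infimum in (4) is attained and $\mu^*_{k,\lambda}=\mu^*_{L,k+1,\lambda}=\mu^*_\lambda$.*

(v) *For $k\ge m$, the entries of $M_{\mathcal B_k}(y)$ are polynomials in $1/\lambda$ of degree at most $k-m$.*

The statement departs from [8] in two places. Part (iii) is stronger, since [8] requires $s\ge2m+1$ for exactness. On the other hand, [8] also asserts that $\mu^*_{L,2nm,\lambda}=\mu^*_\lambda$. This is false already for $n=m=1$ (Example 1), which is why (iv) has the index $k+1$.

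We replace the three theories above by two short lemmas.

- Lemma 2 gives a basis of the polynomial ring which multiplication by a generator of the ideal merely shifts. The two relaxations then differ only in the degree up to which the equations are imposed, and (ii) follows at once.
- Lemma 3 applies Parseval's identity to a flat moment matrix. It produces the points in (iii) and shows that they satisfy the equations. Part (iv) needs no separate theorem, because from order $2nm$ on every feasible solution is flat at the next order.

Both lemmas have classical roots. The conclusion of Lemma 2 is standard, and expansions in powers of the generators go back to Weil; see [2, (0.8)]. Formula (9) in Lemma 3 is the Curto–Fialkow theorem. Finding the atoms by diagonalizing commuting symmetric matrices is an idea from Gaussian cubature and the GNS construction [4, 15, 13], and [13] is the closest earlier proof. Our version reads everything off one identity, so there is no quotient space to build, no operator to prove well defined, and no moment matrix to extend. The arguments for (i) and (v) are essentially those of [5, 8].

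### 1.3. Contents of the paper

Section 2 proves the two lemmas and applies them to a general class of polynomial systems. Theorem 1 is deduced in Section 3.1. Section 3.2, on which the proof does not depend, contains the counterexamples.

## 2. PRELIMINARIES

### 2.1. Polynomials

Let $R:=\mathbb R[x_1,\dots,x_n]$, and let $R_d$ be the space of polynomials of degree at most $d$, with $R_d=\{0\}$ for $d<0$. Throughout Section 2 we fix $m\ge1$ and polynomials

$$h_i\in x_i^{2m+1}+R_{2m}\qquad(i=1,\dots,n).\tag{6}$$

Let $I$ be the ideal they generate and $V\subseteq\mathbb C^n$ their common zero set, and put $I_d:=\sum_i h_iR_{d-2m-1}$.

**LEMMA 2.** *For all $d\ge0$, $\ R_d=\operatorname{span}\{x^\beta:\beta\in\mathcal B_d\}\oplus I_d$.*

*Proof.* Given $\alpha\in\mathbb Z_+^n$, write $\alpha_i=(2m+1)q_i+\beta_i$ with $0\le\beta_i\le2m$, and set

$$\phi_\alpha:=x^\beta h_1^{q_1}\cdots h_n^{q_n}.$$

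Since $\phi_\alpha$ equals $x^\alpha$ plus terms of smaller degree, the $\phi_\alpha$ with $\alpha\in S_d$ form a basis of $R_d$. Multiplying $\phi_\alpha$ by $h_i$ just adds $2m+1$ to $\alpha_i$. Hence $I_d$ is spanned by the $\phi_\alpha$ with $\alpha\in S_d\setminus\mathcal B$. The remaining basis elements are the monomials $x^\beta$ with $\beta\in\mathcal B_d$. ∎

Taking the union over $d$ gives $R=\operatorname{span}\{x^\beta:\beta\in\mathcal B\}\oplus I$. The residue map $\pi$ is the projection onto the first summand, and

$$f\in R_d\ \Longrightarrow\ \pi f\in R_d\ \text{ and }\ f-\pi f\in I_d.\tag{7}$$

Evaluations at distinct points are linearly independent, and $f=\pi f$ on $V$. So the vectors $(v^\beta)_{\beta\in\mathcal B}$, for $v\in V$, are linearly independent. In particular $|V|\le(2m+1)^n$.

### 2.2. Moment matrices

Call a linear form $\ell$ on $R$ *$k$-positive* if $\ell(f^2)\ge0$ for all $f\in R_k$. Let $r_s(\ell)$ denote the rank of the bilinear form $(f,g)\mapsto\ell(fg)$ on $R_s$.

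**LEMMA 3.** *Let $\ell$ be $k$-positive, with $r_s(\ell)=r_{s-1}(\ell)=:r$ for some $1\le s\le k$. There exist $e_1,\dots,e_r\in R_{s-1}$ with $\ell(e_a)\ne0$, and points $v_1,\dots,v_r\in\mathbb R^n$, such that*

$$\ell(fe_a)=f(v_a)\,\ell(e_a)\qquad(f\in R_{k+1},\ a=1,\dots,r),\tag{8}$$

$$\ell(f)=\sum_{a=1}^r\ell(e_a)^2f(v_a)\qquad(f\in R_{2s}).\tag{9}$$

*Proof.* Choose $e_1,\dots,e_r\in R_{s-1}$ with $\ell(e_ae_b)=\delta_{ab}$. The bilinear form still has rank $r$ on $R_s$, so it vanishes on the orthogonal complement of the $e_a$ in $R_s$. This gives Parseval's identity:

$$\ell(fg)=\sum_{c=1}^r\ell(fe_c)\,\ell(ge_c)\qquad(f,g\in R_s).\tag{10}$$

Consider the symmetric matrices $X_i:=\big(\ell(x_ie_ae_b)\big)_{a,b}$. By (10) with $f=x_ie_a$ and $g=x_je_b$,

$$(X_iX_j)_{ab}=\ell(x_ix_je_ae_b),$$

so they commute. After an orthogonal change of the $e_a$, which preserves (10), they are all diagonal. Define $v_a$ by $v_{a,i}:=(X_i)_{aa}$.

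The polynomial $u:=(x_i-v_{a,i})e_a\in R_s$ satisfies $\ell(ue_c)=0$ for every $c$, so $\ell(u^2)=0$ by (10). The Cauchy–Schwarz inequality on $R_k$ now gives $\ell(uf)=0$, that is,

$$\ell(x_ife_a)=v_{a,i}\,\ell(fe_a)\qquad(f\in R_k).$$

Induction on the degree proves (8) for monomials, hence in general. Taking $f=e_a$ in (8) shows that $\ell(e_a)\neq0$. Substituting (8) into (10) proves (9) for the products $fg$ with $f,g\in R_s$, and these span $R_{2s}$. ∎

### 2.3. Truncated combinatorial moment matrices

Let $p\in R_{2m}$, so that $\pi p=p$. Denote by $\mu^*_{L,k}$ and $\mu_k^*$ the values of (3) and (4) for the system (6). Let $\mu^*$ be the minimum of $p$ over $V\cap\mathbb R^n$, with $\min\emptyset=+\infty$. We restate both programs in terms of linear forms. Put

$$\begin{aligned}\mathcal L_k&:=\{\ell:\ \ell(1)=1,\ \ell\text{ is $k$-positive},\ \ell(I_{2k-1})=0\},\\ \mathcal C_k&:=\{\ell:\ \ell(1)=1,\ \ell\text{ is $k$-positive},\ \ell(I)=0\}.\end{aligned}$$

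In (3), write $y_\alpha=\ell(x^\alpha)$, the values of $\ell$ in degrees above $2k$ being irrelevant. The entries of $M_{k-m-1}(h_iy)$ are the numbers $\ell(h_ix^\gamma)$ with $|\gamma|\le2k-2m-2$. Thus

$$\mu^*_{L,k}=\inf\{\ell(p):\ell\in\mathcal L_k\}.$$

In (4), write $y_\beta=\ell(x^\beta)$ with $\ell(I)=0$, which is possible by Lemma 2. For $s\le k$ we get $M_{\mathcal B_s}(y)=\big(\ell(x^\alpha x^\beta)\big)_{\alpha,\beta\in\mathcal B_s}$. Moreover,

$$\ell(fg)=\ell(\pi f\cdot\pi g)\qquad(f,g\in R),\tag{11}$$

and $\pi$ maps $R_s$ onto the span of the $x^\beta$ with $\beta\in\mathcal B_s$. So $M_{\mathcal B_s}(y)$ has rank $r_s(\ell)$, and it is positive semidefinite exactly when $\ell$ is $s$-positive. Thus

$$\mu_k^*=\inf\{\ell(p):\ell\in\mathcal C_k\}.$$

### 2.4. Optimization and extraction of solutions

**THEOREM 4.** *For $k\ge m$, $\ \mu_k^*\le\mu^*_{L,k+1}\le\mu^*_{k+1}\le\mu^*$.*

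*Proof.* Evaluation at a point of $V\cap\mathbb R^n$ belongs to $\mathcal C_{k+1}$, and $\mathcal C_{k+1}\subseteq\mathcal L_{k+1}$. This gives the last two inequalities. If $\ell\in\mathcal L_{k+1}$, then $\ell\circ\pi$ vanishes on $I$ and agrees with $\ell$ on $R_{2k+1}$, by (7). So $\ell\circ\pi$ belongs to $\mathcal C_k$ and takes the value $\ell(p)$ at $p$. ∎

**THEOREM 5.** *Let $\ell\in\mathcal C_k$ satisfy $r_s(\ell)=r_{s-1}(\ell)$ for some $m\le s\le k$. Then one of the points $v_a$ of Lemma 3 satisfies $p(v_a)\le\ell(p)$. If $k\ge2m$, all these points lie in $V$.*

*Proof.* By (9) for $f=1$ and $f=p$, the number $\ell(p)$ is a convex combination of the values $p(v_a)$. If $k\ge2m$, then $h_i\in R_{k+1}$, and (8) gives $h_i(v_a)\,\ell(e_a)=\ell(h_ie_a)=0$. Hence $h_i(v_a)=0$. ∎

The proof of Lemma 3 is also the extraction procedure. One computes the $e_a$ from $M_{\mathcal B_{s-1}}(y)$ by orthonormalization, and the $v_a$ are the joint eigenvalues of the $r\times r$ matrices $X_1,\dots,X_n$.

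**COROLLARY 6.** *For $k\ge2nm$, $\ \mu_k^*=\mu^*_{L,k+1}=\mu^*$.*

*Proof.* Let $\ell\in\mathcal C_k$. Every residue has degree at most $2nm\le k$. Hence (11) shows that $\ell\in\mathcal C_{k+1}$ and $r_{k+1}(\ell)=r_k(\ell)$. Theorem 5, applied at order $k+1$ with $s=k+1$, gives $\ell(p)\ge\mu^*$. So $\mu_k^*\ge\mu^*$, and Theorem 4 completes the proof. ∎

## 3. APPLICATION TO UNCONSTRAINED POLYNOMIAL MINIMIZATION

### 3.1. Proof of Theorem 1

Up to the factor $(2m+2)\lambda$, the polynomial $h_{\lambda,i}$ equals

$$x_i^{2m+1}+\frac1{(2m+2)\lambda}\,\frac{\partial p}{\partial x_i}.$$

This has the form (6), so Section 2 applies. In particular $|V_\lambda|\le(2m+1)^n$.

The leading form of $p_\lambda$ is positive away from the origin. Hence $p_\lambda$ has a global minimizer $z$, and $z\in V_\lambda\cap\mathbb R^n$. For every $x\in\mathbb R^n$,

$$p^*\le\mu_\lambda^*\le p(z)\le p_\lambda^*\le p(x)+\lambda\sum_i x_i^{2m+2}.$$

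Letting $\lambda\downarrow0$ and then taking the infimum over $x$ proves (i), also when $p^*=-\infty$.

Part (ii) is Theorem 4. Part (iii) follows from (ii) and Theorem 5, applied to a form $\ell\in\mathcal C_k$ corresponding to $y$. Part (iv) is Corollary 6; the infimum is attained by evaluation at a minimizer of $p$ over $V_\lambda\cap\mathbb R^n$.

For (v), reduce a monomial of degree at most $2k$ in rounds. In each round, in every term divisible by some $x_i^{2m+1}$, replace one such factor by $-\frac1{(2m+2)\lambda}\,\partial p/\partial x_i$. A replacement introduces one factor $1/\lambda$ and lowers the degree by at least $2$. Terms of degree at most $2m$ have their exponents in $\mathcal B$, so the residue is reached after at most $k-m$ rounds. ∎

### 3.2. Examples

The first example shows that neither the index $k+1$ in (iv) nor the hypothesis $k\ge2m$ in (iii) can be lowered in general.

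**EXAMPLE 1.** Let $n=m=1$ and $p=(x-1)^2$. The polynomial $p_\lambda'=4\lambda x^3+2x-2$ does not vanish at $1$, so $\mu_\lambda^*>0$.

At order $k=2nm=2$, the linear constraints of (3) are $y_0=1$ and $4\lambda y_3+2y_1-2=0$. For $\epsilon>0$ and $T$ large, the vector $y=(1,1,1+\epsilon,0,T)$ satisfies them, and $M_2(y)\succ0$. Since $p^Ty=\epsilon$, we get $\mu^*_{L,2,\lambda}\le 0<\mu_\lambda^*$.

At order $k=1$, the vector $y=(1,1,1)$ is optimal for (4) and satisfies (5) with $s=1$. Yet $\mu^*_{1,\lambda}=0<\mu^*_\lambda$.

Section 2.5 of [8] asserts the equality $\mu^*_{L,2nm}=\mu^*$ for all systems (6). In that setting it fails in every higher dimension as well.

**EXAMPLE 2.** Let $m=1$, $n\ge2$, $p=x_1+4x_1^2$, and

$$h_1=(x_1^2-x_2-\dots-x_n)(x_1+\tfrac12),\qquad h_j=x_j(x_j-1)(x_j-2)\quad(j\ge2).$$

The set $V$ consists of $3^n-1$ points, all real, and $\mu^*=0$. By the linear independence noted in Section 2.1, the residues vanishing on $V$ form a line. It is spanned by $x_1(x_1+\frac12)\prod_{j\ge2}(x_j-1)(x_j-2)$, which has degree $2n$.

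The forms $E(f):=\sum_{v\in V}f(v)$ and $D(f):=\frac{\partial f}{\partial x_1}(0)$ vanish on $I$. As $E(f^2)>0$ for all nonzero residues $f\in R_{2n-1}$, there is a constant $C>0$ with $CE(f^2)>D(f)^2$ for all of them. Put $\ell(f):=f(0)-\epsilon D(f)+C\epsilon^2E(f)$. Then $\ell(I)=0$, $\ell(1)>0$, and $\ell(p)<0$ for small $\epsilon>0$. For the same residues $f$,

$$\ell(f^2)=\big(f(0)-\epsilon D(f)\big)^2+\epsilon^2\big(CE(f^2)-D(f)^2\big)>0.$$

Let $G(f)$ be the integral over $[0,1]^n$ of the homogeneous part of $f$ of degree $4n$. The form $\ell':=\ell+TG$ agrees with $\ell$ on $R_{4n-1}$. For $f\in R_{2n-1}$ and $g$ homogeneous of degree $2n$,

$$\ell'\big((f+g)^2\big)=\ell\big((\pi f+g)^2\big)+T\int_{[0,1]^n}g^2.$$

By a Schur complement, this quadratic form in $(\pi f,g)$ is positive definite for large $T$. Hence $\ell'/\ell'(1)\in\mathcal L_{2n}$, and $\mu^*_{L,2n}<0=\mu^*$.

## 4. CONCLUSIONS

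The convergence, interlacing and rank criterion of the Jibetean–Laurent method follow from a triangular change of basis and the diagonalization of commuting symmetric matrices. Finite convergence is the special case of the rank criterion in which the index sets $\mathcal B_k$ have stopped growing.

The loss of one order in the classical hierarchy is due to parity. The $h_i$ have odd degree, so (3) imposes the equations only up to degree $2k-1$. Suppose instead that they are imposed up to degree $2k$, as in [7]. Then $\ell\circ\pi$ agrees with $\ell$ on $R_{2k}$, the classical and combinatorial bounds coincide at every order, and both are exact at order $2nm$.

## REFERENCES

[1] M. Abril Bucero and B. Mourrain. Border basis relaxation for polynomial optimization. *Journal of Symbolic Computation*, 74, 2016. arXiv:1404.5489.

[2] E. Cattani, A. Dickenstein and B. Sturmfels. Computing multidimensional residues. arXiv:alg-geom/9404011, 1994.

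[3] R.E. Curto and L.A. Fialkow. Solution of the truncated complex moment problem for flat data. *Memoirs of the American Mathematical Society*, 119(568), 1996.

[4] C.F. Dunkl and Y. Xu. *Orthogonal Polynomials of Several Variables*. Cambridge University Press, 2001.

[5] B. Hanzon and D. Jibetean. Global minimization of a multivariate polynomial using matrix methods. *Journal of Global Optimization*, 27:1–23, 2003.

[6] D. Henrion and J.-B. Lasserre. Detecting global optimality and extracting solutions in GloptiPoly. In *Positive Polynomials in Control*, pages 293–310. Springer, 2005.

[7] Z. Hua and Z. Qu. Exactness and effective degree bound of Lasserre's relaxation for polynomial optimization over finite variety. *Mathematics of Operations Research*, doi:10.1287/moor.2024.0483. arXiv:2110.13766.

[8] D. Jibetean and M. Laurent. Semidefinite approximations for global unconstrained polynomial optimization. *SIAM Journal on Optimization*, 16(2):490–514, 2005. Our references are to the version of January 27, 2005.

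[9] J.B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11(3):796–817, 2001.

[10] M. Laurent. Revisiting two theorems of Curto and Fialkow on moment matrices. *Proceedings of the American Mathematical Society*, 133(10):2965–2976, 2005.

[11] M. Laurent. Semidefinite representations for finite varieties. *Mathematical Programming*, 109:1–26, 2007.

[12] M. Laurent and B. Mourrain. A generalized flat extension theorem for moment matrices. *Archiv der Mathematik*, 93:87–98, 2009. arXiv:0812.2563.

[13] M. López Quijorna. Detecting optimality and extracting solutions in polynomial optimization with the truncated GNS construction. arXiv:1704.02034, 2017.

[14] P.A. Parrilo. Semidefinite programming relaxations for semialgebraic problems. *Mathematical Programming*, 96:293–320, 2003.

[15] M. Putinar. A dilation theory approach to cubature formulas. *Expositiones Mathematicae*, 15:183–192, 1997.

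[16] M. Schweighofer. A Gröbner basis proof of the flat extension theorem for moment matrices. arXiv:0801.4243, 2008.
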